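# How Many Restricted Gamblers Replace an Unrestricted One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast can be tested by gambling against it. How much of the test survives if all wagers must come from a prescribed set $B$? Call $B$ universal if every unrestricted gambler can be replaced by countably many $B$-gamblers, one of which gets rich whenever the original does. Published results decide this only when $B$ is dense in an interval starting at zero or has a minimum stake. We obtain sharp answers between these extremes. A team of $k$ gamblers suffices for the wagers $\{n^{-\alpha}\}$ if and only if $\alpha\le 1/(2^{1/k}-1)$, and no sequence of wagers decaying faster than the critical one admits such a team. A regularly spaced sequence is universal if and only if it decays at most polynomially. A binary number format with arbitrary, variable precision is universal if and only if its digit windows satisfy a bounded covering condition. For computable sets of either kind, the same conditions determine whether $B$-gamblers define computable randomness. The proofs rest on second-order bounds for the logarithm, which resemble the duality between calibration gambles and scaled regret gambles.

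**Keywords:** Restricted Wagers, Calibration, Regret, Computable Randomness, Game-Theoretic Probability

## 1 Introduction

Gambling is a standard way of testing probabilistic claims. It underlies computable randomness (Schnorr, 1971), game-theoretic probability (Shafer and Vovk, 2019) and anytime-valid inference (Ramdas et al., 2023). The gambler is usually allowed to stake any amount it can afford. Actual wagers, however, come in denominations or in a number format. **Which sets of wagers test as well as arbitrary wagers do?**

Chalcraft et al. (2012) proved that one finite wager set is as strong as another exactly when it contains a multiple of it, and they asked about infinite sets. Bavly and Peretz (2015) extended this criterion to two classes in which the restricted gamblers have a minimum stake. For the comparison with unrestricted gambling, two cases are known. A set which is dense in some interval $[0,\epsilon]$ loses nothing (Peretz, 2015; Bavly and Peretz, 2015). A set with a minimum stake is strictly weaker (Bienvenu et al., 2012; Peretz, 2015). These results leave open every sequence of wagers tending to zero, for instance $\{n^{-2}\}$ and $\{2^{-n}\}$.

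A randomness notion employs many gamblers at once, and only one of them has to win. This raises a second question. **How many restricted gamblers does it take to replace an unrestricted one?**

We borrow terms from the related setting of Derr and Williamson (2024), who describe evaluation metrics as aggregated capitals of restricted gamblers. They show that *calibration gambles* and *scaled regret gambles* dominate, up to closure, the same gambles. A wager on a coin is a calibration gamble. We compare gamblers through the associated regret gambles, which lie below the calibration gambles by a quadratic margin. **A team matches an unrestricted gambler if its members can jointly round each wager to within that margin.** Where such rounding fails in a suitable sense, Nature can enrich the unrestricted gambler and keep every team member bounded.

**Warm-Up.** Let the permitted wagers be $n^{-2}$, and suppose that a small amount $y$ should be staked. A first gambler rounds $y$ down, which leaves a remainder of order $y^{3/2}$. This exceeds the margin $y^2$. A second gambler rounds the remainder down and leaves $O(y^{9/4})$, which is within the margin.

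Adding the two capitals does not yet give a strategy, since Nature could ruin either gambler. We therefore let the gamblers round *fractions* of their own accounts, and we aggregate the logarithms of these accounts. It turns out that two gamblers suffice for $\{n^{-2}\}$ and one does not. For $\{2^{-n}\}$, countably many do not suffice.

### 1.1 Paper Outline

Section 2 fixes the protocol. Section 3 develops tools for arbitrary wager sets. Section 4 states and then proves the characterizations. Section 5 discusses related work.

**Contributions – Section 3.**

1. A joint rounding condition yields a finite team which matches any unrestricted gambler (Proposition 4).
2. Obstructions to rounding yield a single unrestricted gambler which no team of a given size, finite or countable, can match (Proposition 6). Obstructions can be found by counting wagers (Lemma 7).

**Contributions – Section 4.**

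1. The critical decay exponent for teams of size $k$ is $\alpha_k=1/(2^{1/k}-1)$ (Theorem 8). In particular, each additional gambler adds power.
2. A regularly spaced sequence is universal exactly when it decays at most polynomially (Theorem 9).
3. We classify all binary number formats, with no regularity assumption on their precision (Theorem 10).

| Positive wagers | Smallest sufficient team | Source |
|---|---|---|
| dense in some $[0,\epsilon]$ | 1 | earlier work |
| $n^{-2}$; $n^{-3}$; $n^{-10}$ | 2; 3; 8 | Theorem 8 |
| $\lceil\epsilon n\rceil$ significant bits at size $2^{-n}$ | finite | Theorem 10 |
| $o(n)$ significant bits at size $2^{-n}$ | no countable team | Theorem 10 |
| $n^{-\log n}$; $e^{-\sqrt n}$; $2^{-n}$ | no countable team | Theorem 9 |
| bounded away from zero | no countable team | earlier work |

*Table 1: The number of restricted gamblers needed to replace an unrestricted one.*

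### 1.2 Clarification of Terms and Scope

**No Transfers.** The members of a team know the strategy they are to match and may coordinate their strategies. They cannot pass money to each other, and one member must get rich on its own.

**What is Settled.** The characterizations are complete for power sequences, regular sequences and binary formats. For an arbitrary wager set we give a sufficient condition and a necessary condition, and we do not claim that they coincide. We do not treat the general comparison of two restricted wager sets.

## 2 Formal Setup

Nature reveals outcomes $\omega_1,\omega_2,\ldots\in\{-1,+1\}$. Forecaster claims that both values are equally likely in every round. A *wager set* is a set $B\subseteq[0,\infty)$ containing $0$. We write $\pm B:=B\cup(-B)$. Sums of sets are Minkowski sums, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

**Definition 1 (Gambler).** A *gambler* $G$ has an initial capital $G_0\ge0$ and chooses, as a function of $\omega_1,\ldots,\omega_t$, a signed wager $b$ with $|b|\le G_t$. Its capital becomes $G_{t+1}=G_t+b\,\omega_{t+1}$. It is a *$B$-gambler* if all its wagers lie in $\pm B$. It *succeeds* on a sequence if $G_t\to\infty$.

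Thus a capital is a non-negative martingale, and it at most doubles in one round.

**Definition 2 (Universality).** A set of gamblers, called a *team*, *matches* a gambler $M$ if on every sequence on which $M$ succeeds, some member succeeds. A wager set $B$ is *$k$-universal* if every gambler is matched by a team of $k$ $B$-gamblers. It is *universal* if every gambler is matched by a countable team of $B$-gamblers.

In the terminology of Bavly and Peretz (2015), $B$ is universal if it *anticipates* $\mathbb R_+$. They permit unaffordable wagers but count them as failure. This is equivalent to our convention, because a gambler can stop before its first such wager.

A gambler is *computable* if its capital is a computable, rational-valued function of the history. A sequence is *computably random* if no computable gambler succeeds on it. This is one of the standard equivalent definitions (Downey and Hirschfeldt, 2010, Section 7.1). A sequence is *$B$-random* if no computable $B$-gambler succeeds on it. Every computably random sequence is $B$-random. We say that $B$ *defines computable randomness* if the converse holds.

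## 3 Teams and Obstructions

### 3.1 Regret Gambles and Calibration Gambles Differ at Second Order

For our forecast, the calibration gambles are the maps $\omega\mapsto s\omega$. The log-loss regret gamble against the alternative forecast $(1+s)/2$ is $\omega\mapsto\log(1+s\omega)$. We need the following elementary, quantitative comparison of the two.

**Lemma 3 (Quadratic Margin).** For $-1<x\le1$ we have $\log(1+x)\le x-x^2/4$. For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$.

*Proof.* The functions $x-x^2/4-\log(1+x)$ and $\log(1+x)-x+x^2$ vanish at $0$. Their derivatives are $x(1-x)/(2+2x)$ and $x(1+2x)/(1+x)$. On the stated ranges, both are non-positive for $x<0$ and non-negative for $x>0$. ∎

### 3.2 A Team Which Can Round Jointly Matches Every Gambler

**Proposition 4 (Joint Rounding Suffices).** Suppose there are $C\ge1$ and $y_0>0$ with the following property. For all $W_1,\ldots,W_k\in(0,1]$ and $y\in(0,y_0]$, there are $u_1,\ldots,u_k$ with $W_iu_i\in\pm B$ and
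$$\Big|\sum_{i=1}^k u_i-y\Big|+\sum_{i=1}^k u_i^2\le Cy^2. \tag{1}$$
Then $B$ is $k$-universal. If $B$ is also a computably enumerable set of rationals, then $B$ defines computable randomness.

*Proof.* By symmetry, and since $0\in B$, the hypothesis extends to all $|y|\le y_0$. Take $C$ rational, and fix a rational $c$ with $0<c\le\min\{y_0,1/(4C)\}$.

Given a gambler $M$, put $X_t:=(1+M_t)/(1+M_0)$. Then $X_0=1$ and $X_{t+1}=X_t(1+s_t\omega_{t+1})$, where $|s_t|<1$ and $s_t$ is known before the round.

Member $i$ divides its capital into an account $W_i\in(0,1]$, initially $1$, and savings $S_i$, initially $0$. In a round with fraction $s=s_t$, the team applies (1) with $y=cs$, and member $i$ wagers $W_iu_i$. By (1), $u_i^2\le Cc^2\le1/16$. So the wager is affordable and the account stays positive. For both outcomes $\omega$, Lemma 3 gives
$$\sum_i\log(1+u_i\omega)\ \ge\ cs\omega-Cc^2s^2\ \ge\ c\Big(s\omega-\frac{s^2}4\Big)\ \ge\ c\log(1+s\omega). \tag{2}$$
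In words, the sum of the members' regret gambles dominates the scaled regret gamble of $X$.

After the round, the account is $W_i'=W_i(1+u_i\omega)$. The member moves the excess $(W_i'-1)^+$ into its savings. Since
$$\log W_i'\le\log\min\{W_i',1\}+(W_i'-1)^+,$$
the quantity $\sum_i(S_i+\log W_i)$ changes by at least $c\log(1+s\omega)$ in the round. It starts at $0$, and $\log W_i\le0$. Hence at every time $t$,
$$\sum_i S_i\ge c\log X_t.$$
Savings never decrease. So if $M$ succeeds, the savings of one of the $k$ members tend to infinity.

If $M$ is computable and $B$ is a computably enumerable set of rationals, wagers satisfying (1) can be found by exhaustive search. The team is then computable, which proves the last claim. ∎

### 3.3 Nature Defeats a Team Which Cannot Round

For $v\in\mathbb R^k$, $\delta>0$ and $y\in\mathbb R$, define the *rounding cost*
$$Q_\delta(v,y):=\inf_{b\in(\pm B)^k}\big(|v\cdot b-y|+\delta\|b\|^2\big).$$
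The second term charges the team for large wagers which cancel each other.

**Definition 5 (Obstruction).** Let $k$ and $K$ be positive integers. A *$(k,K)$-obstruction* for $B$ consists of numbers $\delta,\sigma\in(0,1/K]$ and a list $y_1,\ldots,y_{2^d}\in[0,\sigma]$, $d\ge0$, with the following property. Whenever $w\in[1/K,1]^k$ has entries which are powers of two, and $\|v-w\|_\infty\le K\delta$,
$$2^{-d}\sum_{j=1}^{2^d} Q_\delta(v,y_j)\ge K\sigma^2. \tag{3}$$

Since $0\in B$, inequality (3) then also holds in every dimension smaller than $k$.

**Proposition 6 (Obstructions Exclude Universality).**

(a) If $B$ has a $(k,K)$-obstruction for every $K$, then $B$ is not $k$-universal.

(b) If $B$ has a $(k,K)$-obstruction for all $k$ and $K$, then $B$ is not universal.

(c) If, in (b), the lists are rational and computable from $(k,K)$, then $B$ does not define computable randomness.

*Proof.* We construct one gambler $M$. For any team of the relevant size, we then find a sequence on which $M$ succeeds and every member stays bounded.

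**Step 1: The unrestricted gambler.** The gambler $M$ starts with capital $1$ and plays in stages $n=1,2,\ldots$. Suppose stage $n$ starts at time $t_n$. Set
$$\eta:=2^{-n-2},\qquad w_n:=2^{-t_n-2n-2},\qquad R:=2/w_n,\qquad K:=nR^2/\eta.$$
Then $K\ge2R$ and $K\ge4/\eta$. Choose a $(k,K)$-obstruction in case (a), and an $(n,K)$-obstruction in case (b).

In this stage $M$ uses an account $X$, initially $1$, and plays in blocks of $d+1$ rounds. It wagers $0$ in the first $d$ rounds of a block and reads their outcomes as an index $j\in\{1,\ldots,2^d\}$. In the last round it wagers $Xy_j/\eta$. Note that $0\le y_j/\eta\le1/4$.

The stage ends as soon as $X\ge2$. Then $X-1$ is put aside and the next stage starts. Throughout, $0<X<5/2$, so $\log X\le1$. If every stage ends, $M$ succeeds. The construction does not refer to any team.

**Step 2: The potential.** List the team as $G^1,G^2,\ldots$ with $G^i_0\le2^i$, inserting dummy gamblers with capital $0$ where needed. In stage $n$, let $Y$ be the vector of capitals of the non-dummy gamblers among $G^1,\ldots,G^n$. Let $w$ be the vector of their weights $w_i$. These weights are powers of two in $[w_n,1]\subseteq[1/K,1]$. Put
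$$H:=w\cdot Y,\qquad Z:=H-\delta\|Y\|^2-\eta\log X.$$
If $H\le2$, then every entry of $Y$ is at most $R$, and so
$$\delta\|Y\|^2\le nR^2/K=\eta. \tag{4}$$

We show by induction that Nature can keep $H\le1$ during stage $n$ and end the stage with $H\le1-2^{-n}$. At the start of stage $n$, the earlier members contribute at most $1-2^{-(n-1)}=1-8\eta$ to $H$. The new member contributes at most $w_n2^{n+t_n}=\eta$. So the stage starts with $Z\le H\le1-7\eta$.

**Step 3: One block.** Suppose a block starts with $H\le1$ and $Z\le1-7\eta$. We claim that Nature can lower $Z$ by at least $K\sigma^2/4$ over the block, while keeping $H\le1$.

For this block, modify the members so that they all stop betting once $H>1$. They remain $B$-gamblers. Since capitals at most double in a round, the modified team always has $H\le2$.

Let $Y$ be the capital vector at the start of the block and put $v:=w-2\delta Y$. Then $\|v-w\|_\infty\le2\delta R\le K\delta$, so (3) applies to $v$. Let $Y+\xi_j$ be the capital vector after the $d$ outcomes which encode $j$, and let $b_j$ be the vector of wagers in the following round. By the martingale property, the average of $\xi_j$ over $j$ is zero.

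If the last outcome is $\omega$, then $H-\delta\|Y\|^2$ changes over the block by
$$v\cdot\xi_j+\omega\,(v-2\delta\xi_j)\cdot b_j-\delta\|\xi_j\|^2-\delta\|b_j\|^2.$$
By Lemma 3, the term $-\eta\log X$ changes by at most $-\omega y_j+\sigma^2/\eta$. Define
$$e_j:=(v-2\delta\xi_j)\cdot b_j-y_j,\qquad D_j:=|e_j|+\delta\|\xi_j\|^2+\delta\|b_j\|^2.$$
Nature chooses the last outcome so that $\omega e_j=-|e_j|$. The change of $Z$ is then at most
$$v\cdot\xi_j-D_j+\sigma^2/\eta. \tag{5}$$
We have $|v\cdot b_j-y_j|\le|e_j|+2\delta\|\xi_j\|\|b_j\|\le D_j$ and $\delta\|b_j\|^2\le D_j$. Hence $Q_\delta(v,y_j)\le2D_j$. By (3), the average of (5) over $j$ is at most
$$-K\sigma^2/2+\sigma^2/\eta\le-K\sigma^2/4.$$
Nature plays an index $j$ for which (5) is at most this value.

By (4), at the end of the block,
$$H\le Z+2\eta\le1-5\eta. \tag{6}$$
Had the modified team stopped, it would have ended with $H>1$. So it did not stop, and on this path it coincides with the original team. This proves the claim.

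**Step 4: Conclusion.** By (6), $Z\ge-2\eta$ after every block. Since $Z$ falls by a fixed amount per block, the stage ends after finitely many blocks. It ends with $H\le1-5\eta\le1-2^{-n}$, which completes the induction.

Thus $M$ succeeds, while $G^i\le1/w_i$ from stage $i$ on. This proves (a) and (b). Under the hypothesis of (c), $M$ is computable. Applying the construction to the countable team of all computable $B$-gamblers gives a $B$-random sequence on which $M$ succeeds. ∎

### 3.4 Too Few Wagers Give an Obstruction

Let $N(\tau,z)$ be the number of elements of $B\cap(\tau,z]$.

**Lemma 7 (Counting Wagers).** Fix $k$. Suppose that for every $\gamma\in(0,1)$ there are $z>0$ and $\tau_0\ge\cdots\ge\tau_k\ge z^2$ such that the counts $N(\tau_i,z)$ are finite and
$$\tau_j\prod_{i<j}N(\tau_i,z)\le\gamma z\qquad\text{for } j=0,\ldots,k. \tag{7}$$
Then $B$ has a $(k,K)$-obstruction for every $K$. If a suitable rational $z$ is computable from $k$ and rational $\gamma$, the list is rational and computable from $(k,K)$.

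*Proof.* Let $A:=(k+1)(2k)^k(4k+3)$, and apply the hypothesis with $\gamma:=1/(4KA)$. From $z^2\le\tau_0\le\gamma z$ we get $z<1$. Put $\delta:=1/K$ and $\sigma:=z/(2K)$. Choose $d$ so that $\Delta:=2^{-d}\sigma\le z^2$, and take the list $\Delta,2\Delta,\ldots,\sigma$.

Every $v$ admitted in Definition 5 lies in $[-2,2]^k$. Fix such a $v$, and call a point $y$ of the list *cheap* if $Q_\delta(v,y)<2K\sigma^2$. It suffices to show that at most half of the points are cheap.

If $\|b\|_\infty>z$, then $\delta\|b\|^2>4K\sigma^2$. So a cheap point lies within $2K\sigma^2\le z^2$ of some $v\cdot b$ with $b\in(\pm B)^k$ and $\|b\|_\infty\le z$.

Order the entries of such a $b$ as $|b_{(1)}|\ge\cdots\ge|b_{(k)}|$, and put $b_{(k+1)}:=0$. Let $j\in\{0,\ldots,k\}$ be the least index with $|b_{(j+1)}|\le\tau_j$. Then $|b_{(i)}|\in(\tau_{i-1},z]$ for $1\le i\le j$. The positions and values of the $j$ largest entries can therefore be chosen in at most $(2k)^j\prod_{i<j}N(\tau_i,z)$ ways.

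The other entries contribute at most $2k\tau_j$ in absolute value to $v\cdot b$. Hence each choice confines the cheap point to an interval of length $(4k+2)\tau_j$. Since $\Delta\le\tau_j$, this interval contains at most $(4k+3)\tau_j/\Delta$ points of the list.

Summing over $j$ and using (7), there are at most $A\gamma z/\Delta=\sigma/(2\Delta)$ cheap points. The list has $\sigma/\Delta$ points. ∎

## 4 Characterization of Universal Wager Sets

We first state the three characterizations. Their proofs follow in Section 4.4. In Theorems 8 and 9, $B=\{0\}\cup\{b_1,b_2,\ldots\}$, where $b_n$ strictly decreases to zero.

### 4.1 Every Team Size Has a Critical Exponent

**Theorem 8 (Critical Exponent of $k$ Gamblers).** Let $k\ge1$ and
$$\alpha_k:=\frac1{2^{1/k}-1}.$$

(a) If $b_n-b_{n+1}=O\big(b_n^{1+1/\alpha_k}\big)$, then $B$ is $k$-universal.

(b) If $b_n=o(n^{-\alpha_k})$, then $B$ is not $k$-universal.

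In particular, for $b_n=n^{-\alpha}$ with $\alpha>0$, the least $k$ for which $B$ is $k$-universal is
$$\left\lceil\frac{1}{\log_2(1+1/\alpha)}\right\rceil.$$

For example, $\alpha_2=1+\sqrt2$. Part (b) makes no assumption on the spacing of the wagers, so no placement of them improves on the critical exponent.

### 4.2 Regular Sequences are Universal Exactly When They Decay at Most Polynomially

Let $\rho_n:=1-b_{n+1}/b_n$ be the relative gaps. We call the sequence *regular* if there is a constant $\Lambda$ with $\rho_n\le\Lambda\rho_j$ for all $j\le n$. Every log-convex sequence is regular with $\Lambda=1$.

**Theorem 9 (Characterization for Regular Sequences).** For a regular sequence, the following are equivalent.

(i) $B$ is universal.

(ii) $B$ is $k$-universal for some $k$.

(iii) There is $\alpha>0$ such that $b_n\ge n^{-\alpha}$ for all large $n$.

If $(b_n)$ is a computable sequence of rationals, these conditions are also equivalent to:

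(iv) $B$ defines computable randomness.

The implications from (i) and from (iv) to (iii) do not require regularity.

### 4.3 Number Formats are Universal Exactly When Few Digit Windows Suffice

Let $p\colon\mathbb N\to\mathbb N$ be any function with $p(n)\ge n$, where $\mathbb N=\{1,2,\ldots\}$. The *format* with precision $p$ is
$$B_p:=\{0\}\cup\bigcup_{n\ge1}F_n,\qquad F_n:=[2^{-n},2^{-n+1})\cap2^{-p(n)}\mathbb Z.$$
A wager whose leading binary digit is at position $n$ may use the positions in the *window* $J_n:=\{n,\ldots,p(n)\}$.

For integers $t\le a\le b$, let $\operatorname{cov}_t[a,b]$ be the least number of windows $J_n$ with $n\ge t$ which cover $\{a,\ldots,b\}$. This number is at most $b-a+1$, because $n\in J_n$.

**Theorem 10 (Characterization for Formats).** For every $p$, the following are equivalent.

(i) $B_p$ is universal.

(ii) $B_p$ is $k$-universal for some $k$.

(iii) $\sup_t\operatorname{cov}_t[t,2t]<\infty$.

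If $p$ is computable, these conditions are also equivalent to:

(iv) $B_p$ defines computable randomness.

Condition (iii) holds if $|J_n|\ge\epsilon n$ for some $\epsilon>0$, and it fails if $|J_n|=o(n)$. Hence a linear number of significant bits suffices, with any positive slope, and a sublinear number does not. In particular, no fixed number of significant bits suffices.

**Example 11 (Regularity Cannot be Dropped).** Let $|J_n|$ be the largest power of two dividing $n$, so that all windows are dyadic intervals. For $t=2^j+1$, the positions $2^j+2^i$ with $0\le i<j$ require $j$ different windows starting at or after $t$. So $B_p$ is not universal.

On the other hand, $F_{2^j}$ has $2^{2^j-1}$ elements. Hence, for every $T\in\mathbb N$, at least $2^{T/2-1}$ wagers are at least $2^{-T}$. Listed in decreasing order, the wagers therefore satisfy condition (iii) of Theorem 9.

### 4.4 Proving the Characterizations

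#### Proof of Theorem 8

Write $\alpha=\alpha_k$ and $\theta:=1+1/\alpha=2^{1/k}$.

**(a)** For $x\in[0,1]$, let $\lfloor x\rfloor_B:=\max(B\cap[0,x])$. The hypothesis gives $b_{n+1}\ge b_n/2$ for large $n$. For $x\in[b_{n+1},b_n)$ we thus have $x-\lfloor x\rfloor_B=O(b_n^\theta)=O(x^\theta)$. Hence there is a constant $C_1$ with
$$0\le x-\lfloor x\rfloor_B\le C_1x^\theta\qquad\text{for all }x\in[0,1].$$
Given $W_1,\ldots,W_k\in(0,1]$ and $y\in(0,1]$, define
$$r_0:=y,\qquad u_i:=\lfloor W_ir_{i-1}\rfloor_B/W_i,\qquad r_i:=r_{i-1}-u_i.$$
Then $0\le r_i\le r_{i-1}$ and
$$r_i\le C_1W_i^{\theta-1}r_{i-1}^\theta\le C_1r_{i-1}^\theta.$$
As $\theta^k=2$, we obtain $r_k\le C_2y^2$, where $C_2$ depends only on $C_1$ and $k$. The $u_i$ are non-negative and sum to $y-r_k$, so $\sum_iu_i^2\le y^2$. Thus (1) holds and Proposition 4 applies.

**(b)** Given $\gamma\in(0,1)$, put $\epsilon:=\gamma^{2/\alpha}$. For large $n$ we have $b_n\le\epsilon^\alpha n^{-\alpha}$. Hence, for all small $\tau$, at most $\epsilon\tau^{-1/\alpha}$ wagers exceed $\tau$. Define
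$$\tau_0:=\gamma z,\qquad\tau_{j+1}:=\tau_j^\theta/\epsilon.$$
For small $z$ these thresholds decrease, and
$$N(\tau_j,z)\le\epsilon\tau_j^{-1/\alpha}=\tau_j/\tau_{j+1}.$$
The product in (7) telescopes, so (7) holds. Finally,
$$\tau_k=\tau_0^{\theta^k}\,\epsilon^{-(\theta^k-1)/(\theta-1)}=\gamma^2z^2\epsilon^{-\alpha}=z^2.$$
Lemma 7 and Proposition 6(a) give the claim.

**Power sequences.** Now let $b_n=n^{-\beta}$. Then $b_n-b_{n+1}\le\beta\,b_n^{1+1/\beta}$. So (a) applies if $\beta\le\alpha_k$, and (b) applies if $\beta>\alpha_k$. The inequality $\beta\le\alpha_k$ is equivalent to $k\ge1/\log_2(1+1/\beta)$. ∎

#### Proof of Theorem 9

Clearly (ii) implies (i).

**If (iii) holds, so do (ii) and (iv).** Regularity gives
$$b_n=b_1\prod_{j<n}(1-\rho_j)\le b_1\exp\big(-(n-1)\rho_n/\Lambda\big).$$
For large $n$ we have $1/n\le b_n^{1/\alpha}$, and therefore
$$\rho_n\le2\Lambda\,b_n^{1/\alpha}\log(b_1/b_n).$$
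Choose $k$ with $\alpha_k>\alpha$. Then $b_n-b_{n+1}=b_n\rho_n=O(b_n^{1+1/\alpha_k})$. The proof of Theorem 8(a) verifies (1). Proposition 4 gives (ii) and, in the computable case, (iv).

**If (iii) fails, so do (i) and (iv).** Fix $k$ and $\gamma$. There are infinitely many $n$ with $b_n<n^{-2k-1}$. Choose one with $n\ge4/\gamma^2$, and choose a power of two $z$ with $z^2\le b_n\le4z^2$. Put $\tau_0=\cdots=\tau_k:=b_n$. Since $N(b_n,z)\le n$, the left side of (7) is at most
$$b_nn^k\le2z\sqrt{b_n}\,n^k\le2zn^{-1/2}\le\gamma z.$$
Lemma 7 and Proposition 6(b) show that (i) fails. In the computable case, $n$ and $z$ can be found by search, so (iv) fails by Proposition 6(c). This part did not use regularity. ∎

#### Proof of Theorem 10

Again (ii) implies (i). We write $B=B_p$.

**If (iii) holds, so do (ii) and (iv).** Let $\operatorname{cov}_t[t,2t]\le m$ for all $t$. We verify (1) with $y_0=1/2$.

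For a set $U\subseteq\mathbb R$, write $U\colon\ell\to g$ if $U+[0,g]$ contains a closed interval of length $\ell$. This property is preserved when $U$ is enlarged or $\ell$ is decreased. Directly from the definition,
$$U\colon\ell\to g\quad\text{and}\quad U'\colon g\to g'\qquad\text{imply}\qquad U+U'\colon\ell\to g'. \tag{8}$$

*One member.* For $x\in(0,1/2]$, put $B_x:=B\cap[0,2x]$. We claim that there are $g_0=x,g_1,\ldots,g_{2m}$ with $g_{2m}\le x^2$ and $B_x\colon g_{j-1}\to g_j$ for all $j$.

Choose $t$ with $2^{-t}<x\le2^{-t+1}$. Then $F_n\subseteq B_x$ for all $n\ge t$. From a cover of $\{t,\ldots,2t\}$ we can select at most $m$ indices $n_1=t,n_2,\ldots$, all at least $t$, such that $n_{i+1}\le p(n_i)+1$ and the last window reaches $2t$. Moreover,
$$\{0,2^{-n}\}\colon2^{-n+1}\to2^{-n},\qquad F_n\colon2^{-n}\to2^{-p(n)}.$$
Hence the chain $x,\ 2^{-n_1},\ 2^{-p(n_1)},\ 2^{-n_2},\ 2^{-p(n_2)},\ldots$ has the required links. Its last term is at most $2^{-2t}\le x^2$. We repeat that term if necessary, using $\{0\}\colon g\to g$.

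*One group.* Take $2m$ members with accounts $W_i\in(0,1]$, and let $y\in(0,1/2]$. Put $U_i:=B_{W_iy}/W_i\subseteq[0,2y]$. Rescaling the claim gives each $U_i$ a chain $g^i_0=y,g^i_1,\ldots,g^i_{2m}$ with $g^i_{2m}\le W_iy^2\le y^2$.

These chains may differ between members. For $j=1,\ldots,2m$, let $i_j$ be a member with the smallest $g^i_j$ among those not yet chosen. For $j\ge2$, member $i_j$ was still unchosen at step $j-1$, so $g^{i_j}_{j-1}\ge g^{i_{j-1}}_{j-1}$. Therefore
$$U_{i_j}\colon g^{i_{j-1}}_{j-1}\to g^{i_j}_j.$$
By (8), the set $U_1+\cdots+U_{2m}+[0,y^2]$ contains an interval of length $y$. This interval lies in $[0,(4m+1)y]$.

*The team.* Take $q:=8m+4$ such groups. Assign signs to their intervals one after another, each time opposing the current signed sum of midpoints. This sum then stays within $(4m+1)y$ of zero. The signed sum of the intervals has half-length $(4m+2)y$, so it contains $y$.

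We obtain numbers $u_i$ with $W_iu_i\in\pm B$, $|u_i|\le2y$ and $|\sum_iu_i-y|\le qy^2$. This is (1) with $k=2mq$ and $C=q+8mq$. Proposition 4 applies.

**If (iii) fails, so do (i) and (iv).** By Proposition 6, it suffices to find a $(k,K)$-obstruction for all $k$ and $K$, computably if $p$ is computable. There are two cases.

*Case 1: $\operatorname{cov}_t[t+L,t+2L]$ is unbounded over $t,L\ge1$.* Here the obstruction is arithmetic. Choose integers $e\ge1$ and $h$ with
$$2^e\ge K,\qquad 2^{h-e}/3\ge k+kK^2+K.$$
Choose $t$ and $L$ with $\operatorname{cov}_t[t+L,t+2L]\ge k+(k+1)h$. Then $L\ge h\ge e$. Put
$$\sigma:=2^{-t-L},\qquad\delta:=K2^{-2L},$$
so that $\sigma,\delta\le1/K$. The list consists of the single number $y:=\sigma/3$.

Let $v$ and $w$ be as in Definition 5, and let $b\in(\pm B)^k$. If $\|b\|_\infty>2^{-t}$, then $\delta\|b\|^2\ge K\sigma^2$.

Otherwise, each non-zero $|b_i|$ has its digits in one window starting at or after $t$. These at most $k$ windows leave at least $(k+1)h$ positions of $\{t+L,\ldots,t+2L\}$ uncovered, because each remaining position can be covered by its own window. The uncovered positions form at most $k+1$ runs. So they include $h$ consecutive positions $a+1,\ldots,a+h$.

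Each window lies entirely before or entirely after these positions. In the first case $w_ib_i\in2^{-a-e}\mathbb Z$. In the second case $|w_ib_i|\le2^{-a-h}$. Since $a+e\ge t+L$, the number $y$ has distance exactly $2^{-a-e}/3$ from $2^{-a-e}\mathbb Z$. Since $a+h\le t+2L$,
$$|(v-w)\cdot b|\le kK\delta\,2^{-t}\le kK^22^{-a-h}.$$
Together,
$$|v\cdot b-y|\ge2^{-a-h}\big(2^{h-e}/3-k-kK^2\big)\ge K2^{-a-h}\ge K\sigma^2.$$
Hence $Q_\delta(v,y)\ge K\sigma^2$, as required.

*Case 2: there is $m$ with $\operatorname{cov}_t[t+L,t+2L]\le m$ for all $t,L\ge1$.* Here we use Lemma 7. It suffices to treat $\gamma=2^{-g}$ with $g\in\mathbb N$. Since (iii) fails, we can choose $t$ with
$$\operatorname{cov}_t[t,2t]>g+1+k(2m+1). \tag{9}$$
Let $\pi(L):=\max_{t\le n\le t+L}p(n)-t$, so that $\pi(L)\ge L$. Define
$$z:=2^{-t},\qquad L_0:=g,\qquad L_{j+1}:=4\pi(L_j),\qquad\tau_j:=2^{-t-L_j}.$$
Counting the wagers by their leading digit gives
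$$N(\tau_j,z)\le\sum_{n=t}^{t+L_j}2^{p(n)-n}\le2^{\pi(L_j)+1}\le\tau_j/\tau_{j+1}.$$
As $\tau_0=\gamma z$, inequality (7) follows by telescoping.

It remains to check that $\tau_k\ge z^2$. We have $\operatorname{cov}_t[t,t+L_0]\le g+1$. One additional window extends a cover of $\{t,\ldots,t+L_j\}$ up to $t+\pi(L_j)$. By the assumption of this case, $2m$ further windows extend it up to $t+4\pi(L_j)$. Therefore
$$\operatorname{cov}_t[t,t+L_k]\le g+1+k(2m+1).$$
By (9), $L_k<t$, which gives $\tau_k\ge z^2$.

If $p$ is computable, then so is $\operatorname{cov}$. The applicable case, and the constant $m$ in Case 2, do not depend on $(k,K)$. The remaining parameters are found by search. ∎

## 5 Related Work

### 5.1 Restricted Wagers

**Minimum stakes.** Bienvenu et al. (2012) showed that integer-valued martingales are weaker than computable ones. Chalcraft et al. (2012) classified finite wager sets. Bavly and Peretz (2015) proved that $B$ anticipates $A$ exactly when the closure of $B$ contains a multiple of $A$, in two situations. In the first, $A$ is bounded and the positive elements of $B$ are bounded away from zero. In the second, $B$ is well ordered. With a minimum stake, an opponent which keeps losing must eventually stop betting. This is no longer true for our wager sets, so Proposition 6 controls members which may bet forever.

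**Small stakes.** The closest precursor of Proposition 4 is Peretz (2015, Proposition 4.3 of the arXiv version). It dominates the logarithm of a martingale by a martingale with wagers in $[-1,1]$. Bavly and Peretz (2015, Theorem 8) generalize this to other concave transforms. Both constructions copy a wager exactly, up to a varying factor. To match unrestricted gambling, they therefore need the closure of $B$ to contain an interval starting at zero. We spend the slack of the concave transform on rounding errors and spread the rounding over a team.

**Time-dependent restrictions.** Barmpalias and Fang (2020) study wagers which are multiples of a unit that shrinks over time. For the goal of saving an unbounded amount, they show that countable families can achieve what single strategies cannot. Our wager sets do not change over time.

### 5.2 Calibration, Regret and Borrowed Techniques

**The duality.** The description by restricted gamblers with aggregated capitals, and the duality between calibration gambles and scaled regret gambles, are due to Derr and Williamson (2024). Their binary example shows that scaled regret gambles reach a calibration gamble only in the limit. Inequality (2) exploits a similar gap which remains at a fixed scale. Vovk (2015) compares the randomness notions obtained from regret under different loss functions.

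**Standard devices.** The savings account is folklore. So is diagonalization against a weighted sum of martingales which are admitted one at a time (see Downey and Hirschfeldt, 2010). Nature's choice of the last outcome in a block is related to the ratio minimization of Bavly and Peretz (2015). The ordering of the members in the proof of Theorem 10 adapts the classical moving-knife argument from fair division (Dubins and Spanier, 1961).

## 6 Conclusion

A wager set can be very sparse and still test as well as arbitrary wagers do, provided that enough gamblers share the rounding. For the wagers $n^{-\alpha}$, the required number of gamblers is exactly $\lceil1/\log_2(1+1/\alpha)\rceil$. For regular sequences and for binary formats, **a countable team matches unrestricted gambling only if a finite team already does**, and an explicit condition decides when this happens.

### 6.1 Future Work

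Our finite teams for formats are not optimized, so their exact size remains to be determined. One may also ask for the critical exponents when the gambler to be matched is itself restricted, for instance to integer wagers. Finally, forecasts with more than two outcomes lead to a rounding problem in several dimensions.
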